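# When the Fourth Order Gap Closes: A Sharp Condition for Tracy–Widom Universality and the Edge Laws That Replace It

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the largest eigenvalue of the sample covariance matrix of $n$ independent, identically distributed isotropic vectors on the sphere of radius $\sqrt p$, with $p\asymp n$. One dimensional marginals are assumed to have bounded moments. The dependence among coordinates is otherwise arbitrary, and quadratic forms need not concentrate. Let $\gamma$ be the spectral gap of the Markov kernel $(x^\top y)^2/p$, which is determined by the fourth order kernel of Yin and Zhou. We prove that the Tracy–Widom law holds if and only if $n^{1/6}\gamma\to\infty$.

We also find every other limit law. For $\gamma\asymp n^{-1/6}$, the limit is a Tracy–Widom variable plus an independent weighted sum of chi-square variables. For $n^{-1/4}\ll\gamma\ll n^{-1/6}$, only the chi-square part survives. For $\gamma=O(n^{-1/4})$, the limit is the value of a variational problem for a finite reversible Markov chain in a Gaussian potential.

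A blockwise mixed radial model realizes all these laws. As an application, we determine exactly when the largest root test of sphericity keeps its level.

## 1. Introduction

The largest eigenvalue of a sample covariance matrix is the basic statistic for separating signal from noise in high dimensions. For Gaussian data it has Tracy–Widom fluctuations (Johnstone, 2001). The same holds for independent coordinates (Pillai and Yin, 2014), for certain elliptical laws (Ding and Xie, 2023) and for unconditional log-concave laws (Bao and Xu, 2025). These results give sufficient conditions. They leave open how much dependence the law tolerates and what replaces it when it fails.

Yin and Zhou (2026) raised the corresponding question for linear spectral statistics. For an isotropic vector $x$ and symmetric matrices $A,B$, they measure dependence through the fourth order kernel

$$\Gamma_n(A,B)=\operatorname{Cov}(x^\top Ax,\,x^\top Bx)-2\operatorname{tr}AB .$$

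They seek near-optimal conditions on this kernel for universal fluctuations, and they observe that fluctuations can change scale while the Marčenko–Pastur law persists. Their first boundary example consists of vectors of constant length. There the energy does not fluctuate, and everything depends on how $\Gamma_n$ acts on shape directions.

This paper solves the problem at the spectral edge for light tailed isotropic vectors of constant length. The class includes spatial signs, self-normalized rows and $\pm1$ vectors, whenever they are isotropic and light tailed.

The first contribution is an exact criterion. Constant length forces $\Gamma_n(A,A)\le p$ when $\|A\|_F=1$. We show that the Tracy–Widom law holds if and only if

$$p^{-5/6}\Big(p-\max_{\|A\|_F=1}\Gamma_n(A,A)\Big)\longrightarrow\infty . \tag{1.1}$$

Universality therefore survives until the kernel is within $p^{5/6}$ of its largest possible value. When (1.1) fails, no deterministic centering and scaling restores the Tracy–Widom limit.

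The second contribution is the complete list of limit laws. Write $\gamma$ for the gap defined in Section 2, so that (1.1) reads $n^{1/6}\gamma\to\infty$. When $\gamma$ is small, the population splits into a few weakly coupled groups, and the sample misrepresents their proportions by about $n^{-1/2}$. The resolvent amplifies this error by $1/\gamma$, and the edge responds quadratically. The resulting displacement $1/(n\gamma^2)$ reaches the Tracy–Widom scale at $\gamma=n^{-1/6}$ and saturates at $\gamma=n^{-1/4}$. A single variational formula describes it in all regimes.

The third contribution concerns sphericity testing. The largest root test has the correct asymptotic level exactly under (1.1), and its null rejection probability tends to one when $n^{1/6}\gamma\to0$.

The closest results are those of Chen and Lyu (2026) and Ma, Fan and Misiakiewicz (2026), which follow the local laws of Fan et al. (2026) and Ma and Misiakiewicz (2026). They prove Tracy–Widom limits when quadratic forms concentrate on the scale $p^\varepsilon\|A\|_F$, so that the maximum in (1.1) is at most $p^{o(1)}$. The preprint arXiv:2612.24223 permits slower concentration and obtains Tracy–Widom fluctuations about a random edge. These works allow populations that are not isotropic or not of constant length, which we do not treat. Within our class we assume no concentration at all.

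For matrices with a deterministic variance profile, edge universality changes when the relaxation time of the profile reaches $n^{1/3}$ (Sodin, 2010; Liu and Zou, 2026). Here the profile is itself sampled, and the change comes much earlier, at relaxation time $n^{1/6}$.

Several ideas in the proof are borrowed.

- Adding rank one matrices below a moving barrier comes from Batson, Spielman and Srivastava (2012); see also Chafaï and Tikhomirov (2018).
- The barrier follows a characteristic, as in von Soosten and Warzel (2019). Evolving products of resolvents along characteristics is familiar from band matrices (Yau and Yin, 2025).
- Variational formulas for spectral edges go back to Lehner (1999); see also Montanari and Saeed (2026).
- The Airy process is identified by the loop equation criterion of Bourgade and Huang (2026), which we quote. Ma, Fan and Misiakiewicz (2026) applied it to covariance matrices and also derived tightness from the loop equations.

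Section 2 gives the assumptions and Section 3 the main results. Section 4 treats the blockwise model, and Section 5 the sphericity test. The main proofs are in the Supplementary Material below.

## 2. General model and assumptions

### 2.1 Model description

Let $S_n=n^{-1}\sum_{k=1}^nx_kx_k^\top$ have eigenvalues $\lambda_1\ge\dots\ge\lambda_p$. We write $\mathbb E_x$, $(f,g)$ and $\|f\|_k$ for the integral, inner product and $L^k$ norm with respect to the law $\mu=\mu_n$ of one observation.

**Condition 2.1.** The vectors $x_1,\dots,x_n$ are independent with law $\mu$. Moreover $\mathbb E_x\,xx^\top=I_p$, and $|x|^2=p$ almost surely.

**Condition 2.2.** For each $k$ there is $C_k$ such that $\|v^\top x\|_k\le C_k|v|$ for all $n$ and all $v\in\mathbb R^p$.

**Condition 2.3.** The ratio $c_n=p/n$ converges to a limit in $(0,\infty)$.

Set

$$b=1+\sqrt{c_n},\qquad \chi=1+1/\sqrt{c_n},\qquad E_n=b^2,\qquad \sigma_n=b\chi^{1/3}.$$

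Thus $E_n$ and $\sigma_nn^{-2/3}$ are the usual centering and scale for Gaussian data.

### 2.2 The fourth order gap

Define operators on $L^2(\mu)$ by

$$Pf(x)=\int\frac{(x^\top y)^2}{p}f(y)\,\mu(dy),\qquad \mathcal L=1-P .$$

**Lemma 2.1.** *The operator $P$ is a nonnegative definite Markov operator of finite rank, and $\|Pf\|_\infty\le C\|f\|_2$. Its eigenvalues $1=\theta_0\ge\theta_1\ge\cdots$ satisfy $\sum_j\theta_j^2\le C$, and*

$$\max_{\|A\|_F=1}\Gamma_n(A,A)=p\theta_1-2 .$$

Put $\gamma_j=1-\theta_j$ and $\gamma=\gamma_1$. Let $r$ be the number of indices $j\ge1$ with $\theta_j>1/2$, and let $\phi_0=1,\phi_1,\dots,\phi_r$ be corresponding orthonormal eigenfunctions. By the lemma, $r$ and $\|\phi_j\|_\infty$ are bounded. The sampling error in these modes is

$$Z_j=\frac1{\sqrt n}\sum_{k=1}^n\phi_j(x_k),\qquad \xi_n=\frac1{\sqrt n}\sum_{j=1}^rZ_j\phi_j .$$

The vector $Z=(Z_1,\dots,Z_r)$ is asymptotically standard Gaussian.

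### 2.3 The edge functional

For a bounded centered function $\xi$, define

$$\Lambda(\xi)=\sup_\pi\Big\{\mathbb E_x\,\xi\pi-\frac1{4\chi}\,\mathbb E_x\frac{(\mathcal L\pi)^2}{\pi}\Big\}. \tag{2.1}$$

The supremum runs over probability densities $\pi\in L^2(\mu)$, with $0/0=0$. The functional is nonnegative and 1-Lipschitz for the supremum norm. Since $-(\mathcal L\pi)^2/(4\chi\pi)\le w\mathcal L\pi+\chi w^2\pi$,

$$\Lambda(\xi)\le\operatorname{ess\,sup}\,(\chi w^2+\mathcal Lw+\xi)\qquad\text{for every bounded }w. \tag{2.2}$$

In particular $\Lambda(\xi)\le\|\xi\|_\infty$, and $\Lambda(\xi)\le\chi\|\mathcal L^{-1}\xi\|_\infty^2$ when $\gamma>0$.

Formulas (2.1) and (2.2) also make sense on a finite probability space $(\{0,\dots,d\},\nu)$, with $\mathcal L$ replaced by the negative generator $\mathsf L$ of a $\nu$-reversible Markov chain. We denote that functional by $\Lambda_{\nu,\mathsf L}$. The chain need not be irreducible.

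## 3. Main results under the general framework

Conditions 2.1–2.3 are assumed throughout.

### 3.1 Location of the edge

The first result places no restriction on the gap, which may be zero.

**Theorem 3.1.** *For all $\varepsilon,K>0$, with probability $1-O(n^{-K})$,*

$$\big|\lambda_1-E_n-b\Lambda(\xi_n)\big|\le n^{-2/3+\varepsilon}+\frac{C\Lambda(\xi_n)}{(\log n)^2}.$$

### 3.2 Edge fluctuation theorem

**Theorem 3.2.** *There is an absolute constant $\delta_0>0$ with the following property. Suppose $\gamma\ge n^{-1/6-\delta_0}$, and set*

$$\widehat E=E_n+\frac{b\chi}{n}\sum_{j=1}^r\frac{Z_j^2}{\gamma_j^2},\qquad \widehat\lambda_i=\frac{n^{2/3}(\lambda_i-\widehat E)}{\sigma_n}.$$

*For fixed $k$, the vector $(\widehat\lambda_1,\dots,\widehat\lambda_k)$ converges in law to the $k$ largest points of the Airy$_1$ process. It is asymptotically independent of $Z$.*

### 3.3 All limit laws and the sharp condition

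Let $N_1,N_2,\dots$ be standard Gaussian variables and $\mathrm{TW}_1$ a GOE Tracy–Widom variable, all independent. In the limits below, $\chi$ takes its limiting value.

**Theorem 3.3.** *Every subsequence has a further subsequence on which $r$ is constant and the hypothesis of one of the following cases holds.*

*(i) If $n^{1/6}\gamma_j\to g_j\in(0,\infty]$ for all $j\le r$, then*

$$\frac{n^{2/3}(\lambda_1-E_n)}{\sigma_n}\ \xrightarrow{d}\ \mathrm{TW}_1+\chi^{2/3}\sum_{j=1}^r\frac{N_j^2}{g_j^2}.$$

*(ii) If $n^{1/6}\gamma\to0$, $n^{1/4}\gamma\to\infty$ and $\gamma/\gamma_j\to a_j$, then*

$$\frac{n\gamma^2(\lambda_1-E_n)}{b\chi}\ \xrightarrow{d}\ \sum_{j=1}^ra_j^2N_j^2 .$$

*(iii) If $n^{1/4}\gamma$ is bounded, then along a further subsequence*

$$\frac{\sqrt n\,(\lambda_1-E_n)}{b}\ \xrightarrow{d}\ \Lambda_{\nu,\mathsf L}(\xi).$$

*Here $\mathsf L$ is the negative generator of a $\nu$-reversible chain on $d+1\ge2$ states, and its eigenvalues are the finite limits of $n^{1/4}\gamma_j$, $j\ge0$. The vector $\xi$ is centered Gaussian with $\operatorname{Cov}(\xi_a,\xi_{a'})=\delta_{aa'}/\nu_a-1$.*

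**Theorem 3.4.** *The following are equivalent.*

*(a) $n^{1/6}\gamma\to\infty$, that is, (1.1) holds.*

*(b) $n^{2/3}(\lambda_1-E_n)/\sigma_n\xrightarrow{d}\mathrm{TW}_1$.*

*(c) $(\lambda_1-u_n)/v_n\xrightarrow{d}\mathrm{TW}_1$ for some deterministic $u_n$ and $v_n>0$.*

**Remark 3.1 (the kernel determines the limit).** In cases (i) and (ii), the limit depends on $\mu$ only through the eigenvalues of $\Gamma_n$. In case (iii), the chain is determined by its eigenvalues and eigenmatrices; see the end of Section F. Thus the principle of Yin and Zhou, that all model dependence passes through $\Gamma_n$, holds at the edge throughout our class.

**Remark 3.2 (scope).** For $\gamma<n^{-1/6-\delta_0}$ we identify the limit law of $\lambda_1$, but not the smaller fluctuation about its random location.

## 4. A blockwise mixed radial realization

### 4.1 Model specification

We use a constant length version of the blockwise model of Yin and Zhou (2026). Split $\mathbb R^p$ into orthogonal subspaces $V_0,\dots,V_d$ of dimensions $\nu_ap$, with each $\nu_a$ bounded below. Let $u_a$ be independent and uniform on the unit spheres of the $V_a$. Let $(\rho_0,\dots,\rho_d)$ be independent of them, with $\sum_a\rho_a^2=1$ and $\mathbb E\rho_a^2=\nu_a$. Set

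$$x=\sqrt p\,\sum_{a=0}^d\rho_au_a .$$

This vector satisfies Condition 2.1 and is uniformly sub-Gaussian. The case of two blocks, exactly one of which is active, is a version of an example of Adamczak (2011).

### 4.2 Explicit form of the gap

**Proposition 4.1.** *Apart from eigenvalues $1-O(1/p)$, the spectrum of $\mathcal L$ is that of*

$$(\mathsf L_nf)_a=\nu_a^{-1}\sum_{a'}C_{aa'}(f_a-f_{a'}),\qquad C_{aa'}=\mathbb E\rho_a^2\rho_{a'}^2 .$$

*Every law listed in Theorem 3.3 occurs in this model.*

*Proof.* The operator $P$ has the same nonzero eigenvalues as $X\mapsto p^{-1}\mathbb E_x[(x^\top Xx)xx^\top]$. On matrices that are scalar on each block, this map is $1-\mathsf L_n$. On their orthogonal complement it has norm $O(1/p)$, because there $\mathbb E_x(x^\top Xx)^2\le C\|X\|_F^2$.

Any small symmetric numbers $C_{aa'}\ge0$, $a\ne a'$, can be prescribed. Let $\rho_a^2=\rho_{a'}^2=1/2$ with probability $4C_{aa'}$ for each unordered pair. Let $\rho_a=1$ with probability $\nu_a-2\sum_{a'\ne a}C_{aa'}$. If these numbers are $O(n^{-1/4})$, a single block is active with probability tending to one. The chain constructed in Section F is then the limit of $n^{1/4}\mathsf L_n$, which gives all laws in (iii).

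To obtain prescribed small gaps $\gamma_1\le\dots\le\gamma_d$, take $\mathsf L_n=\sum_{j=1}^d(\gamma_j-\gamma_{j-1})(1-\mathsf E_j)$. Here the $\mathsf E_j$ are conditional expectations on nested partitions with $j$ cells. This gives all laws in (i) and (ii). ∎

### 4.3 Phase transitions in the fluctuation scale

For two equal blocks, $\gamma=4\mathbb E\rho_0^2\rho_1^2$, and Theorem 3.3 reads as follows.

| Gap | Scale of $\lambda_1-E_n$ | Limit |
|---|---|---|
| $\gamma\gg n^{-1/6}$ | $\sigma_nn^{-2/3}$ | $\mathrm{TW}_1$ |
| $\gamma\sim gn^{-1/6}$ | $\sigma_nn^{-2/3}$ | $\mathrm{TW}_1+\chi^{2/3}N_1^2/g^2$ |
| $n^{-1/4}\ll\gamma\ll n^{-1/6}$ | $b\chi/(n\gamma^2)$ | $N_1^2$ |
| $\gamma\sim gn^{-1/4}$ | $bn^{-1/2}$ | $\sup_{0\le a<1}\big\{a\lvert N_1\rvert-\frac{g^2a^2}{4\chi(1-a^2)}\big\}$ |
| $\gamma\ll n^{-1/4}$ | $bn^{-1/2}$ | $\lvert N_1\rvert$ |

## 5. Sphericity testing

Consider the null hypothesis $\mathbb E\,xx^\top=I_p$. The largest root test at level $\alpha\in(0,1)$ rejects when $n^{2/3}(\lambda_1-E_n)/\sigma_n$ exceeds the upper $\alpha$ quantile of $\mathrm{TW}_1$.

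**Corollary 5.1.** *Under Conditions 2.1–2.3, the rejection probability tends to $\alpha$ if and only if $n^{1/6}\gamma\to\infty$. It tends to one if and only if $n^{1/6}\gamma\to0$.*

*Proof.* Apply Theorem 3.3 along subsequences. In case (i), the limiting rejection probability is $\alpha$ if all $g_j$ are infinite, and lies in $(\alpha,1)$ otherwise. In cases (ii) and (iii), the scale is much larger than $n^{-2/3}$ and the limit is almost surely positive. For (iii), positivity follows by taking $\pi=1+\varepsilon\xi$ in (2.1) with $\varepsilon$ small. ∎

Yin and Zhou correct John's test through the scalar $\Gamma_n(I,I)$. That scalar equals $-2p$ for every law considered here, so it cannot calibrate the largest root. The ratio $(\lambda_1-\lambda_2)/(\lambda_2-\lambda_3)$ used by Onatski (2009) is more stable. By Theorem 3.2, it keeps its Airy$_1$ limit throughout the critical window $\gamma\asymp n^{-1/6}$.

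# Supplementary Material

## A. Notation and proof of Lemma 2.1

Write $c$ for $c_n$. An event holds *with overwhelming probability* (w.o.p.) if its complement has probability $O(n^{-K})$ for every $K$. We write $X\prec Y$ if $|X|\le n^\varepsilon Y$ w.o.p. for every $\varepsilon>0$. Unsubscripted norms of matrices and operators are operator norms. Put

$$\langle X\rangle=n^{-1}\operatorname{tr}X,\qquad A_f=\mathbb E_x[f(x)xx^\top].$$

Condition 2.2 and the singular value decomposition give, for independent $x,x'$,

$$\|x^\top Xx\|_k\le C_k\operatorname{tr}|X|,\qquad \|x^\top Xx'\|_k\le C_k\|X\|_F,\qquad \|A_f\|\le C\|f\|_2 . \tag{A.1}$$

We have $Pf(x)=x^\top A_fx/p$ and $(f,Pg)=p^{-1}\operatorname{tr}A_fA_g$. These identities give the first sentence of Lemma 2.1. Also $\sum\theta_j^2=p^{-2}\mathbb E(x^\top x')^4\le C$.

The quadratic form $A\mapsto\mathbb E_x(x^\top Ax)^2$ has the same nonzero eigenvalues as $pP$, and $I$ corresponds to $\phi_0$. On traceless matrices this form equals $2\|A\|_F^2+\Gamma_n(A,A)$. Adding a multiple of $I$ to $A$ does not change $\operatorname{Var}(x^\top Ax)$. This proves the lemma. ∎

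The map $v\mapsto v^\top x$ is an isometry into $L^2(\mu)$, and $A_f$ is the compression of multiplication by $f$. Hence

$$A_{f^2}-A_f^2\succeq0,\qquad p^{-1}\operatorname{tr}(A_{f^2}-A_f^2)=(f,\mathcal Lf). \tag{A.2}$$

## B. A deterministic equivalent adapted to the sample

We first solve a scalar equation attached to (2.1), and then lift the solution to a matrix. Section C shows that this matrix approximates the resolvent.

**Lemma B.1.** *Let $\xi$ be centered, and let $\|\xi\|_\infty$ and $\tau>0$ be smaller than a suitable constant. There are a number $\zeta$, a function $w$ and a probability density $\pi\le C$ such that*

$$\chi w^2+\mathcal Lw+\xi=\zeta,\qquad(\mathcal L+2\chi w)\pi=\tau\pi,\qquad \mathcal L+2\chi w\succeq\tau. \tag{B.1}$$

*Moreover,*

$$\Lambda(\xi)\le\zeta\le\Lambda(\xi)+\frac{\tau^2}{4\chi},\qquad\|w\|_\infty\le C\big(\sqrt\zeta+\|\xi\|_\infty\big). \tag{B.2}$$

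*Proof.* Fix a small constant $w_0>0$ and start at $\zeta=\chi w_0^2$. The inverse of $\mathcal L+2\chi w_0$ on $L^\infty$ has norm at most $1/(2\chi w_0)$. For small $\xi$, the contraction principle therefore solves the first equation with $|w-w_0|\le w_0/2$. The bottom $\tau(\zeta)$ of the spectrum of $\mathcal L+2\chi w$ is then at least $\chi w_0>\tau$.

Now decrease $\zeta$. While $\|w\|_\infty\le1/(4\chi)$ and $\tau(\zeta)\ge\tau$, the linearization has an inverse on $L^\infty$ of norm at most $C/\tau$. Indeed, $(\mathcal L+2\chi w)f=g$ implies $f=(g+Pf)/(1+2\chi w)$. So the solution continues.

Averaging the equation gives $\zeta=\chi\|w\|_2^2$. The identity $(1+\chi w)w=Pw+\zeta-\xi$ then gives the stated bound on $\|w\|_\infty$. This bound keeps $\|w\|_\infty$ below $1/(4\chi)$ if $w_0$ is small. Since $\tau(\zeta)\le2\chi\mathbb E_xw\le2\sqrt{\chi\zeta}$, the value $\tau(\zeta)=\tau$ is eventually reached.

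As $P$ is compact, $\tau$ is then an eigenvalue. It has a nonnegative eigenfunction $\pi$, because passing from $f$ to $|f|$ does not increase the quadratic form. Normalize $\mathbb E_x\pi=1$. From $\pi=P\pi/(1+2\chi w-\tau)$ we get $\|\pi\|_\infty\le C\|\pi\|_2\le C\|\pi\|_\infty^{1/2}$.

Finally, (2.2) gives $\Lambda(\xi)\le\zeta$. By the two equations in (B.1), the expression in (2.1) evaluated at this $\pi$ is exactly $\zeta-\tau^2/(4\chi)$. ∎

Fix $\delta\in(0,1/12)$ and put $\eta=n^{-1/2}\log n$. Call a deterministic pair $(\xi,\tau)$ *admissible* if

$$\xi\in\operatorname{span}(\phi_1,\dots,\phi_r),\qquad\|\xi\|_\infty\le\eta,\qquad \max\Big\{n^{-1/3+\delta},\frac{\sqrt{\Lambda(\xi)}}{\log n}\Big\}\le\tau\le n^{-1/4}.$$

For such a pair, take $\zeta,w$ from Lemma B.1 and put $\ell=\tau+\sqrt{\Lambda(\xi)}$. Then

$$\|w\|_\infty\le C\ell,\qquad \ell\le 2\tau\log n,\qquad \ell^2+\|\mathcal Lw\|_\infty\le C\eta .$$

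Let $m=1/(b\sqrt c)$ and define

$$R=\frac{A_{w^2}-A_w^2}{\sqrt c},\qquad W=A_w+R,\qquad M=m\Big(I-\frac W{\sqrt c}\Big),\qquad \beta(x)=\frac1{1-x^\top Mx/n}.$$

With $\widetilde W(x)=x^\top Wx/p$, one has $\beta=b/(1+\widetilde W)$. Set

$$qX(x)=\beta(x)\frac{x^\top Xx}n,\qquad q^*f=A_{\beta f},\qquad K[G]f=q\big(G(q^*f)G\big).$$

The operator $K[G]$ has kernel $\beta(x)\beta(x')(x^\top Gx')^2/n$ and quadratic form $\langle((q^*f)G)^2\rangle$. By (A.1) and $q^*\beta^{-1}=I$,

$$\|K[G]\|\asymp\langle G^2\rangle,\qquad\|K[G]f\|_k\le C_k\langle G^2\rangle\|f\|_2 . \tag{B.3}$$

**Lemma B.2.** *Let $z=E_n+b\zeta$ and $K^0=K[M]$. Then $\|\widetilde W-w\|_\infty\le C\eta$, and*

$$\|M^{-1}+A_\beta+bA_\xi-z\|\le C\ell\eta,\qquad\|K^0-P\|\le C\ell,\qquad1-\|K^0\|=\tau(1+o(1)).$$

*Proof.* By (A.2), $R\succeq0$, $\|R\|\le C\ell^2$ and $p^{-1}\operatorname{tr}R\le C\ell\eta$. With $\widetilde R(x)=x^\top Rx/p$, we obtain $\widetilde W=Pw+\widetilde R=w+O(\eta)$. Also $\|A_{\widetilde R}\|\le C\ell\eta$ by (A.1). Expansion to second order gives

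$$M^{-1}+A_\beta=E_n+b\Big(W-A_{\widetilde W}+\frac{W^2}{\sqrt c}+A_{\widetilde W^2}\Big)+O(\ell^3)=E_n+bA_{\mathcal Lw+\chi w^2}+O(\ell\eta).$$

Together with (B.1), this proves the first estimate.

Since $cm^2b^2=1$, for $\|f\|_2=1$ we have

$$(f,K^0f)=(f,Pf)-2(Pf,\widetilde Wf)-\frac2{p\sqrt c}\operatorname{tr}(A_f^2W)+O(\ell^2).$$

This proves the second estimate. Put $e=(f,\mathcal Lf)$ and $h=(f,(\mathcal L+2\chi w)f)$. Using $\|Pf-f\|_2\le\sqrt e$, (A.2) and $e\le h+C\ell$, we find

$$1-(f,K^0f)=h+O(\ell\sqrt e+\eta)=h\big(1+O(\sqrt\ell)\big)+O(\ell^{3/2}+\eta).$$

The infimum of $h$ is $\tau$, and $\ell^{3/2}+\eta=o(n^{-1/3})$. ∎

## C. Resolvent estimates outside the spectrum

Let $\kappa=\mathbb E_xx^{\otimes4}-\mathbb Eg^{\otimes4}$, where $g$ is a standard Gaussian vector. Then $\Gamma_n(X,Y)=(\kappa,X\otimes Y)$ for the Euclidean inner product of tensors. For $G\succ0$ define

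$$\mathcal E(G)=n^{-2}(\kappa,G^{\otimes4}\kappa),\qquad\mathcal E_j(G)=\langle(A_{\phi_j}G)^2\rangle\quad(1\le j\le r).$$

These quantities increase with $G$ in the semidefinite order.

**Proposition C.1.** *Let $S$ and $\xi_n$ be formed from $n$ or $n-1$ observations, with normalization $n$ in both cases. Let $(\xi,\tau)$ be admissible and $G=(z-S)^{-1}$. On the event $\|\xi_n-\xi\|_\infty\le1/n$, the following hold w.o.p., uniformly in the pair.*

*(a) We have $G\succ0$ and $C^{-1}\le\tau\langle G^2\rangle\le C$. For every $k$,*

$$\big\|b\,x^\top(G-m)x/n+w\big\|_k\prec(n\tau)^{-1/2}.$$

*(b) If also $\gamma\ge n^{-1/5}$ and $\sqrt{\Lambda(\xi)}\le\tau\le n^{-3/10}$, then*

$$\tau^2\mathcal E(G)+\tau\sum_{j=1}^r\mathcal E_j(G)\le Cn^{-1/20}.$$

By Hoeffding's inequality, $\|\xi_n\|_\infty\le\eta$ w.o.p. Since $r$ is bounded, the admissible $\xi$ have a $1/n$-net of polynomial size. A union bound thus allows us to use the proposition at the net point nearest to $\xi_n$.

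### C.1 The flow

Let $\mathcal N$ be a Poisson measure on $[0,1]\times\mathbb R^p$ with intensity $n\,dt\,\mu(dx)$, and let $\widetilde{\mathcal N}$ be its compensated version. The *drift* of a process means its derivative between jumps plus $n$ times its mean jump. Put

$$\tau_t=\|K^0\|^{-1}-t,\qquad\psi_t=(n\tau_t)^{-1/2},\qquad\bar K_t=K^0(1-tK^0)^{-1}.$$

Then $\tau_1\sim\tau$, $\psi_t/\tau_t\le Cn^{-3\delta/2}$, $\partial_t\bar K_t=\bar K_t^2$ and $\|\bar K_t\|=1/\tau_t$.

Let $\Pi$ be the projection onto $\phi_0,\dots,\phi_r$. We have $(1-tP)\bar K_t=P+(K^0-P)(1+t\bar K_t)$, and $1-tP\succeq1/2$ on the range of $\Pi^\perp$. We also have $\bar K_t=K^0+tK^0\bar K_t$. Therefore

$$\|\Pi^\perp\bar K_t\Pi\|\le\frac{C\ell}{\tau_t},\qquad\|\bar K_t\Pi^\perp\|\le C\log n,\qquad\|\bar K_tf\|_k\le C_k\big(\|f\|_2+\|\bar K_tf\|_2\big). \tag{C.1}$$

Define function valued processes

$$\Xi_t=\frac1n\int_0^t\!\!\int\Pi(\cdot,x)\,\widetilde{\mathcal N}(ds,dx),\qquad a_t=\int_0^t\frac{d\Xi_s}{\tau_s}.$$

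They satisfy $\int_0^ta_s\,ds=\Xi_t-\tau_ta_t$. Thus $a_t$ is a velocity that tracks the sampling error in the modes $\phi_0,\dots,\phi_r$. Let $S(t)=n^{-1}\int_0^t\int xx^\top\,d\mathcal N$, and set

$$G_t=\Big(M^{-1}+\int_0^tq^*(1+a_s)\,ds-S(t)\Big)^{-1},$$

$$D_t=q(G_t-M),\qquad K_t=K[G_t],\qquad\Delta_t=K_t-\bar K_t .$$

Until the end of Section C.5, symbols without a time index are evaluated at time $t$.

At a point $x$ of $\mathcal N$, the matrix $G$ increases by $uu^\top/(1-D(x))$, where $u=\sqrt{\beta(x)/n}\,Gx$. We discard points with $|D_{t-}(x)|>1/2$, and show later that none is discarded. The jump is then $\vartheta uu^\top$, where

$$\vartheta=\frac{\mathbf 1\{|D|\le1/2\}}{1-D},\qquad|\vartheta-1|\le2|D|,\qquad|\vartheta-1-D|\le6D^2 .$$

The drift of $G$ is $G\mathcal DG$, with $\mathcal D=q^*(\vartheta-1-a)$.

Fix $\varepsilon<\delta/10$, an integer $J\ge2/\varepsilon$ and an exponent $k_0\ge4$. Stop the process when one of the following bounds first fails:

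$$\begin{gathered}\langle G^j\rangle\le n^{\varepsilon/J}\tau^{3-2j}\quad(3\le j\le J),\qquad\|\Delta\|\le n^{3\varepsilon}\psi\tau^{-2},\\ \|D\|_2+\|a\|_2\le n^\varepsilon\psi,\qquad\|D\|_{k_0}\le n^{2\varepsilon}\psi .\end{gathered} \tag{C.2}$$

Before this time,

$$G\succ0,\qquad\|G\|\le n^\varepsilon\tau^{-2},\qquad\langle G^2\rangle\asymp\tau^{-1},\qquad\|\mathcal D\|\le Cn^\varepsilon\psi . \tag{C.3}$$

Positivity is preserved by jumps, and between jumps it cannot be lost while $\|G\|$ stays bounded.

We now improve each bound in (C.2), up to and including the stopping time. All martingales are estimated by Lemma G.1. In particular, $\|a\|_2\prec\psi$.

### C.2 The two-resolvent operator

Let $\|f\|_2=1$ and $A=q^*f$, so that $\|A\|\le C$. The jump of $(f,Kf)$ is

$$n^{-1}\big[2\vartheta\,u^\top AGAu+\vartheta^2(u^\top Au)^2\big],\qquad u^\top Au=Kf(x).$$

Hence the jump of $K$ has operator norm at most $C(\|G\||u|^2+|u|^4)/n$. Since $|u|^2=qG^2$, this has $L^k$ norm at most $C_kn^{\varepsilon-1}\tau^{-3}$. The martingale part $\mathcal M$ of $K$ therefore satisfies $\|\mathcal M\|\prec n^\varepsilon\psi\tau^{-2}$.

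The drift of $(f,Kf)$ is $2\langle AGAG\mathcal DG\rangle+\mathbb E_x\vartheta^2(Kf)^2$. The first term is at most $2\|\mathcal D\|\|G\|(f,Kf)$ in absolute value. By (B.3), the second is $\|Kf\|_2^2+O(\|D\|_2\tau^{-2})$. Thus

$$d\Delta=(\bar K\Delta+\Delta\bar K+\Delta^2+\mathcal R)\,dt+d\mathcal M,\qquad\|\mathcal R\|\le Cn^{2\varepsilon}\psi\tau^{-3}.$$

Gronwall's inequality for $\Delta-\mathcal M$ gives

$$\|\Delta_t\|\le\|\mathcal M_t\|+\tau_t^{-2}\int_0^t\tau_s^2\Big(\|\Delta_s\|^2+\|\mathcal R_s\|+\frac{2\|\mathcal M_s\|}{\tau_s}\Big)ds\prec n^{2\varepsilon}\psi_t\tau_t^{-2}.$$

### C.3 Quadratic forms

We have

$$dD=K(\vartheta-1-a)\,dt+\frac1n\int\vartheta(x)K(\cdot,x)\,\widetilde{\mathcal N}(dt,dx).$$

Consequently $Y=D-\tau\bar Ka$ solves $dY=\bar KY\,dt+dU$, where $U_0=0$ and

$$dU=\big[\Delta(D-a)+K(\vartheta-1-D)\big]dt+\frac1n\int\big[\vartheta(x)K(\cdot,x)-(\bar K\Pi)(\cdot,x)\big]\widetilde{\mathcal N}(dt,dx).$$

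Since $\partial_t\bar K=\bar K^2$, the solution is

$$Y_t=U_t+\bar K_t\int_0^tU_s\,ds . \tag{C.4}$$

The integrated drift of $U$ is $O(n^{4\varepsilon}\psi^2/\tau)$ in $L^2$ and $O(n^\varepsilon\psi)$ in $L^{k_0}$. Its martingale part is $\prec\psi$ in $L^{k_0}$, because the integrand has all moments of order $1/(n\tau)$ by (A.1).

The component along $\phi_j$, $0\le j\le r$, is smaller. Its integrand is

$$n^{-1}\big[(\vartheta-1)K\phi_j+\Delta\phi_j+\Pi^\perp\bar K\phi_j\big](x).$$

By (C.1), this has $L^2$ norm at most $C(n^{3\varepsilon}\psi\tau^{-2}+\ell\tau^{-1})/n$. Its $L^k$ norms are at most $C_k/(n\tau)$. Hence $\|\Pi U\|_2\prec n^{4\varepsilon}\psi^2/\tau+\ell\psi$.

Splitting $U=\Pi U+\Pi^\perp U$ and using (C.1) again,

$$\Big\|\bar K_t\int_0^tU_s\,ds\Big\|_{k_0}\prec\frac{n^{4\varepsilon}\psi_t^2+\ell n^{-1/2}}{\tau_t}+n^{-1/2}\prec\psi_t .$$

By (C.4), $\|D\|_2\prec\psi$ and $\|D\|_{k_0}\prec n^\varepsilon\psi$.

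### C.4 Higher traces

Let $F_j=\langle G^j\rangle$ for $3\le j\le J$. In the expansion of $\operatorname{tr}(G+\vartheta uu^\top)^j$, a term with $l$ rank one factors has the form

$$\vartheta^l\prod_{i=1}^lq(G^{e_i+2}),\qquad e_i\ge0,\quad\sum_ie_i=j-l .$$

The terms with $l=1$, together with the motion between jumps, contribute at most $j\|\mathcal D\|\|G\|F_j$ to the drift. The $j$ terms with $l=2$ and adjacent rank one factors contribute

$$j\,\mathbb E_x[\vartheta^2\,qG^2\,qG^j]\le j\,\|q^*(\vartheta^2K\beta^{-1})\|\,F_j .$$

In every remaining term, all $e_i+2<j$. By (A.1) and induction on $j$, these terms contribute $\prec\tau^{2-2j}$.

Since $K^0\beta^{-1}=\beta^{-1}+O(\ell)$ in $L^2$, we have $\bar K\beta^{-1}=\beta^{-1}/\tau+O(\ell/\tau^2)$. The error is also $O(1/\tau)$. Recalling $q^*\beta^{-1}=I$, we conclude that the first two contributions total at most $j\varkappa_tF_j$, where

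$$\varkappa_t=\frac1{\tau_t}+\frac{C\ell}{\tau_t(\tau_t+\ell)}+\frac{Cn^{3\varepsilon}\psi_t}{\tau_t^2}.$$

Because $\ell/\tau_1\le C\log n$, the factor $I_t=\exp(-\int_0^t\varkappa_s\,ds)$ lies between $\tau_t(\log n)^{-C}$ and $C\tau_t$.

The jump of $F_j$ has $L^k$ norm at most $C_kn^{2\varepsilon-1}\tau^{1-2j}$. The martingale part of $I^jF_j$ is therefore $\prec n^{2\varepsilon}(\psi/\tau)\tau^{3-j}$. It follows that

$$I_t^jF_j\prec\tau_t^{3-j}+\int_0^t\tau_s^{2-j}ds\prec\tau_t^{3-j},$$

that is, $F_j\prec\tau^{3-2j}$.

All bounds in (C.2) have now been improved, so w.o.p. the process is never stopped. By Markov's inequality, the probability of discarding a point before stopping is at most $n(2n^{2\varepsilon}\psi_1)^{k_0}\le n^{1-k_0/4}$. Since $k_0$ is arbitrary, (C.2) holds w.o.p. for the original process on $[0,1]$.

### C.5 Decay of the fourth cumulant

Assume the hypotheses of part (b). Then $\ell\le C\tau_1=o(\gamma)$. The top eigenfunction of $K^0$ is $1+O(\ell/\gamma)$ in $L^2$, and the other eigenvalues are at most $1-\gamma/2$. Hence

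$$\Big\|K-\frac{1\otimes1}\tau\Big\|\le\frac{\varrho}{\tau},\qquad\varrho=\varrho_t:=\frac{C\tau_t}\gamma+\frac{n^{3\varepsilon}\psi_t}{\tau_t}. \tag{C.5}$$

Let $T=n^{-1}(G^{1/2})^{\otimes4}\kappa$ and $y=\sqrt{\beta(x)/n}\,G^{1/2}x$. By (A.1), $\mathcal E=\|T\|_F^2\le C\tau^{-2}$, and $\|y^\top y'\|_k\le C_k\psi$ for an independent copy $y'$. With square brackets denoting contraction, the jump of $\mathcal E$ is

$$\sum_{l=1}^4\binom4l\vartheta^l\,\|T[y^{\otimes l}]\|_F^2 .$$

When $\vartheta\ne0$, we have $|y|^2=\beta-1+D\le C$. The jump is therefore at most $C\|T[y]\|_F^2$, which has $L^k$ norm at most $C_k\|G\|\mathcal E/n$.

We turn to the drift. Three contributions are $O(\varrho\mathcal E/\tau)$:

- The term $l=1$, together with the motion between jumps, gives at most $4\|\mathcal D\|\|G\|\mathcal E$.
- The terms $l=3,4$ give at most $Cn\mathcal E\,(\mathbb E(y^\top y')^6)^{1/2}\le C\psi\mathcal E/\tau$.
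- Replacing $\vartheta^2$ by $1$ in the term $l=2$ costs at most $Cn\mathcal E\,(\mathbb E|D(x)D(x')|(y^\top y')^4)^{1/2}\le C\|D\|_2\mathcal E/\tau$.

The last two estimates bound an operator norm by a Frobenius norm.

For the remaining term, let $\Theta f=n^{-1/2}G^{1/2}(q^*f)G^{1/2}$. Then $\Theta^*X=\sqrt n\,y^\top Xy$ and $\Theta^*\Theta=K$. Let $e$ be the unit vector along $\beta^{-1}$, so that $e=1+O(\ell)$. The matrix $Q=\Theta e$ is a bounded multiple of $G/\sqrt n$. By (C.3) and (C.5),

$$\Theta\Theta^*\preceq Q\otimes Q+\frac{C\varrho}\tau,\qquad\|Q\|_F^2\le\frac{1+\varrho}\tau,\qquad\|Q\|^2\le\frac{C\varrho}\tau ,$$

where $Q\otimes Q$ is the rank one operator on matrices. Thus

$$\operatorname{drift}(\mathcal E)\le6\|T[Q]\|_F^2+C\varrho\mathcal E/\tau . \tag{C.6}$$

We use (C.6) in two ways. Let $t_*$ be defined by $\tau_{t_*}=n^{-1/4}$, so that $\varrho_{t_*}\le Cn^{-1/20}$.

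*Before $t_*$.* Put $h=x^\top G^2x/n-\langle G^2\rangle$. Then

$$n^{-1/2}T[G]=\Theta(h/\beta)-2n^{-3/2}G^3 .$$

Since $x^\top G^2x/n=\beta^{-1}K\beta^{-1}$, estimate (C.5) gives $\|h\|_2\le C\min(1,\varrho)/\tau$. Also $n^{-3}\operatorname{tr}G^6\le C(n^\varepsilon\psi/\tau)^4\tau^{-3}$. Hence the drift of $\mathcal E$ is at most $C\varrho\tau^{-3}$. Its martingale part is $\prec n^\varepsilon\psi\tau^{-3}$. Integration gives $\tau^2\mathcal E\le Cn^{-1/20}$ at time $t_*$.

*After $t_*$.* Lemma G.2 and (C.6) bound the drift by $(2+C\varrho)\mathcal E/\tau$. By concavity, the drift of $\log(1+\mathcal E)$ is at most $(2+C\varrho)/\tau$. Its martingale part is $\prec n^\varepsilon\psi/\tau$, and $\int_{t_*}^1\varrho_t\tau_t^{-1}dt=o(1)$. Thus $\tau^2(1+\mathcal E)$ grows by at most a constant factor, and $\tau_1^2\mathcal E(G_1)\le Cn^{-1/20}$.

For $\mathcal E_j=(\phi_j/\beta,K(\phi_j/\beta))$, estimate (C.5) and $\mathbb E_x\phi_j=0$ give $\tau\mathcal E_j\le Cn^{-1/20}$ at time $t_*$. Repeat the calculation leading to (C.6) with the two-tensor $T'=\Theta(\phi_j/\beta)$. The jumps have $L^k$ norm at most $C_k\|G\|\mathcal E_j/n$, and the drift is at most

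$$(T',Q)^2+C\varrho\mathcal E_j/\tau\le(1+C\varrho)\mathcal E_j/\tau .$$

The logarithmic argument gives $\tau_1\mathcal E_j(G_1)\le Cn^{-1/20}$.

### C.6 Completion of the proof of Proposition C.1

Now $\tau$ again denotes the admissible parameter. Condition $\mathcal N$ to have $n$ points, or $n-1$ points. Either event has probability of order $n^{-1/2}$, so all estimates still hold w.o.p. Under the conditioning, $S(1)=S$ and $\Xi_1=\xi_n+O(1/n)$.

On the event $\|\xi_n-\xi\|_\infty\le1/n$, Lemma B.2 gives

$$G_1^{-1}=z-S+H,\qquad\|H\|\le C\ell\eta+C\tau\|a_1\|_2\prec\tau\psi_1 .$$

Since $\|H\|\|G_1\|=o(1)$, we have $\frac12G_1\preceq G\preceq2G_1$. This transfers positivity and the bounds on $\langle G^2\rangle$, $\mathcal E$ and $\mathcal E_j$.

Finally, $\|q(G-G_1)\|_k\le C_k\langle|GHG_1|\rangle\prec\psi_1$, and $b\,x^\top(M-m)x/n=-\widetilde W=-w+O(\eta)$. As $\varepsilon$ and $k_0$ in (C.2) are arbitrary, part (a) follows. ∎

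## D. Proof of Theorem 3.1

Take the net point $\xi$ nearest to $\xi_n$, and let $\tau=\max\{n^{-1/3+\delta},\sqrt{\Lambda(\xi)}/\log n\}$. Apply Proposition C.1 with $\tau$ and with $C_1\tau$, where $C_1$ is a large constant. This gives points $z,z'>\lambda_1$ with resolvents $G,G'$. By (B.2), both points are within $O(\tau^2)$ of $E_n+b\Lambda(\xi)$.

If $z-\lambda_1\ge|z-z'|$, then $\langle G^2\rangle\le4\langle G'^2\rangle$. For large $C_1$ this contradicts part (a). Hence $|\lambda_1-E_n-b\Lambda(\xi)|\le C\tau^2$. Since $|\Lambda(\xi)-\Lambda(\xi_n)|\le1/n$ and $\delta$ is arbitrary, the theorem follows. ∎

## E. Proof of Theorem 3.2

Let $\iota=1/200$, and let $\delta=\delta_0$ be a sufficiently small absolute constant. In this section $X\lesssim Y$ means $|X|\le n^{C\delta}Y$ w.o.p., with $C$ absolute. We now write $qX=b\,x^\top Xx/n$.

Put $v=\mathcal L^{-1}\xi_n$. Then

$$\widehat E=E_n+b\chi\|v\|_2^2,\qquad\|v\|_\infty+\sqrt{\Lambda(\xi_n)}\prec n^{-1/3+\delta}.$$

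Deleting one observation changes $Z$ by $O(n^{-1/2})$ and changes $\widehat E$ by $\lesssim n^{-7/6}$.

### E.1 Conditional covariance

In this subsection $S$ and $v$ are formed without $x_1$. Let $G'$ and $G''$ be the resolvents from Proposition C.1, at points $z'$ and $z''$, for $\tau'=n^{-1/3+2\delta}$ and $\tau''=n^{-1/3+\iota}$. For

$$|z-E_n|\le n^{-2/3+6\delta},\qquad|\Im z|\ge n^{-2/3-\delta}, \tag{E.1}$$

put $G=(z-S)^{-1}$ and $D=q(G-m)$. We have $|G|\preceq n^{C\delta}G'$ and $G-G'=(z'-z)GG'$. Proposition C.1(a) and (A.1) therefore give

$$\|G\|\lesssim n^{2/3},\qquad\langle|G|^2\rangle+|qG^2|\lesssim n^{1/3},\qquad|D|\lesssim n^{-1/3}. \tag{E.2}$$

The bounds on functions hold both in $L^k(\mu)$ and at $x=x_1$, uniformly on (E.1).

By (B.1), $w-\mathbb E_xw=-v+O(\tau''^2/\gamma)$ in $L^2$ at the parameter $\tau''$. Hence

$$\|qG''-\mathbb E_xqG''-v\|_2\prec n^{-1/3-\iota/2}. \tag{E.3}$$

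Let $X,Y$ be matrices of the form $n^{1/3}(G-G'')$ or $n^{-1/3}G^2$, possibly at different points of (E.1). They commute with $G''$, and the resolvent identity gives $\langle|XG''^{-1}|^2\rangle^{1/2}\lesssim n^{-1/6+2\iota}$. By the Cauchy–Schwarz inequality and Proposition C.1(b),

$$n^{-2}|\Gamma_n(X,Y)|\le\big(\mathcal E(G'')\,\langle|XG''^{-1}|^2\rangle\,\langle|YG''^{-1}|^2\rangle\big)^{1/2}\lesssim n^{-1/40+3\iota},$$

$$|\mathbb E_x\phi_j\,qX|=b\,|\langle A_{\phi_j}X\rangle|\le b\big(\mathcal E_j(G'')\,\langle|XG''^{-1}|^2\rangle\big)^{1/2}\lesssim n^{-1/40+2\iota}.$$

Write $D=q(G-G'')+q(G''-m)$, and combine these bounds with (E.3) and the definition of $\Gamma_n$. In the resulting traces, $G-G''$ may be replaced by $G$, because $\langle G''^2\rangle^{1/2}\le Cn^{1/6-\iota/2}$. With $G_j=G(z_j)$ and bilinear covariances, we obtain

$$\begin{aligned}\Big|\operatorname{Cov}_x(D,D)-\frac{2b^2}n\langle G^2\rangle-\|v\|_2^2\Big|&\lesssim n^{-2/3-\iota/2},\\ \Big|\operatorname{Cov}_x(D,qG_j^2)-\frac{2b^2}n\langle GG_j^2\rangle\Big|&\lesssim n^{-\iota/2}.\end{aligned} \tag{E.4}$$

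The term $\|v\|_2^2$ is the source of the chi-square shift.

### E.2 Loop equations

Let $G^+$ be the resolvent of the full sample. For $z=\widehat E+\sigma_nn^{-2/3}\omega$, put

$$s(\omega)=-\sigma_nn^{1/3}\langle G^+(z)-m\rangle=\sum_i\frac1{\widehat\lambda_i-\omega}+\sigma_nn^{1/3}cm .$$

Take $\omega_1,\dots,\omega_k$ with $|\omega_j|\le2n^{5\delta}$ and imaginary parts bounded away from zero. Let $h$ be a Lipschitz function with values in $[1,2]$. Set $\Phi=h(Z)\prod_{j=2}^ks(\omega_j)$, and let $\Phi_j$ be this product with $s(\omega_j)$ omitted. We claim that

$$\Big|\mathbb E\Big[\big(s'(\omega_1)+s(\omega_1)^2-\omega_1\big)\Phi+2\sum_{j=2}^k\partial_{\omega_j}\frac{s(\omega_1)-s(\omega_j)}{\omega_1-\omega_j}\,\Phi_j\Big]\Big|\le C_kn^{-\iota/3}\Big(1+\mathbb E\max_j|s(\omega_j)|^{k+1}\Big). \tag{E.5}$$

All quantities below are deterministically bounded by powers of $n$, so exceptional events may be ignored.

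The identity $\operatorname{tr}S_nG^+=z\operatorname{tr}G^+-p$ and exchangeability give

$$\mathbb E[B\Phi]=0,\qquad B=z_1\langle G^+(z_1)\rangle-c-\frac{x_1^\top G^+(z_1)x_1}n .$$

By the Sherman–Morrison formula, with functions evaluated at $x_1$,

$$1+\frac{x_1^\top G^+x_1}n=\frac b{1-D},\qquad\langle G^+\rangle=\langle G\rangle+\frac{qG^2}{n(1-D)} .$$

Now use $E_n=b^2$, $cm=1/\chi$ and $E_ncm-c+1=b$. With $\bar D=\mathbb E_xD$, (E.2) yields

$$B=-b(D-\bar D)+\frac{z_1-E_n}\chi-bD^2+\frac{b^2}nqG^2 \tag{E.6}$$

up to an error $\lesssim n^{-1}$. In particular $B\lesssim n^{-1/3}$ on (E.1).

By Cauchy's estimate, replacing $\widehat E$ by its version without $x_1$ changes $B$ by $\lesssim n^{-5/6}$ and changes $s$ by $\lesssim n^{-1/2}$. Make this replacement, and mark quantities formed without $x_1$ by $\circ$. Then

$$\Phi=\Phi^\circ-\sigma_nn^{-2/3}\sum_{j=2}^k(qG_j^2)\,\Phi_j^\circ$$

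up to an error $\lesssim n^{-1/2}(1+\max_j|s(\omega_j)|)^{k-1}$.

Multiply by (E.6) and integrate over $x_1$. Up to errors $\lesssim n^{-5/6}(1+\max_j|s(\omega_j)|)^{k-1}$, the result is

$$\Big[\frac{z_1-E_n}\chi-b\bar D^2-b\operatorname{Cov}_x(D,D)+\frac{b^3}n\langle G^2\rangle\Big]\Phi^\circ+b\sigma_nn^{-2/3}\sum_{j=2}^k\operatorname{Cov}_x(D,qG_j^2)\,\Phi_j^\circ .$$

Insert (E.4). The term $b\|v\|_2^2$ cancels, since $z_1-E_n=b\chi\|v\|_2^2+\sigma_nn^{-2/3}\omega_1$. Moreover,

$$\bar D=-\frac{s^\circ(\omega_1)}{(\chi n)^{1/3}},\qquad\langle G^2\rangle=\frac{n^{1/3}}{\sigma_n^2}\,(s^\circ)'(\omega_1),\qquad\langle GG_j^2\rangle=-\frac n{\sigma_n^3}\,\partial_{\omega_j}\frac{s^\circ(\omega_1)-s^\circ(\omega_j)}{\omega_1-\omega_j}.$$

The main term is therefore $-b(\chi n)^{-2/3}$ times the integrand of (E.5), formed without $x_1$. The difference $s-s^\circ$ and its first two derivatives are $\lesssim n^{-1/3}$, so $x_1$ may be restored. For small $\delta$ this proves (E.5).

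By Lemma G.3, $\sum_i\delta_{\widehat\lambda_i}$ converges vaguely to the Airy$_1$ process under every tilted law $h(Z)\,d\mathbb P/\mathbb Eh(Z)$.

### E.3 Tightness

Proposition C.1 gives $\widehat\lambda_1\le n^{5\delta}$ w.o.p. For the remaining range we use a moment argument of the type in Bourgade, Mody and Pain (2022).

Let $\omega=t+i$ with $16\le t\le n^{5\delta}$, and put $V=s(\omega)^2-\omega$. If $d_0=\min_\pm|s\pm\sqrt\omega|$, then $|V|\ge d_0\max(d_0,\sqrt{|\omega|})$. It follows that

$$\Im s\le\frac{|V|+1}{\sqrt t},\qquad|s|\,\Im s\le C(|V|+1).$$

Both $|s'|$ and $\sum_i|\widehat\lambda_i-\omega|^{-3}$ are at most $\Im s$.

Apply (E.5), by linearity, to the polynomial $\Phi=V\bar V^2$ in $s(\omega)$ and $s(\bar\omega)$. Since $s\lesssim1$, the total error is at most $1$ for small $\delta$. We obtain

$$\mathbb E|V|^4\le t^{-1/2}\,\mathbb E\big[(|V|+1)|V|^3\big]+C\,\mathbb E\big[(|V|+1)|V|^2\big]+1,$$

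and hence $\mathbb E|V|^4\le C$.

A point $\widehat\lambda_i\in[t,t+1]$ forces $\Im s\ge1/2$, and so $|V|\ge\sqrt t/4$. This has probability at most $C/t^2$. Summation gives $\limsup_n\mathbb P(\widehat\lambda_1>t)\le C/t$.

The $k$ largest points therefore converge under each tilted law. Their limit does not depend on $h$, which proves asymptotic independence from $Z$. ∎

## F. Proofs of Theorems 3.3 and 3.4

The existence of the subsequences follows by compactness. Case (i) is immediate from Theorem 3.2.

**Case (ii).** Along indices with $\gamma\ge n^{-1/6-\delta_0}$, use Theorem 3.2. Along the others, Theorem 3.1 with $\varepsilon=\delta_0$ reduces the claim to

$$\Lambda(\xi_n)=\chi\|v\|_2^2\,(1+o_P(1)),\qquad v=\mathcal L^{-1}\xi_n .$$

Here $\|v\|_\infty\le C\|v\|_2=o_P(\gamma)$. For centered $g$, the identity $\mathcal L^{-1}g=g+P\mathcal L^{-1}g$ gives $\|\mathcal L^{-1}g\|_\infty\le C\|g\|_\infty/\gamma$.

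For the lower bound, take $\pi=1+2\chi\mathcal L^{-1}v=1+o_P(1)$ in (2.1). For the upper bound, take $w=-v-\chi\mathcal L^{-1}(v^2-\mathbb E_xv^2)$ in (2.2). Then

$$\chi w^2+\mathcal Lw+\xi_n=\chi\|v\|_2^2+\chi(w^2-v^2),$$

and the last term is uniformly $o_P(\|v\|_2^2)$.

**Case (iii).** Pass to a subsequence on which $n^{1/4}\gamma_j\to g_j<\infty$ for $j\le d$ and $n^{1/4}\gamma_{d+1}\to\infty$. We may also assume that the law of the bounded vector $(\phi_0,\dots,\phi_d)(x)$ converges to a law $\nu$.

Call a sequence of functions $f$ *slow* if $\|f\|_\infty=O(1)$ and $(f,\mathcal Lf)=O(n^{-1/4})$. A slow sequence is at $L^2$ distance $o(1)$ from $\operatorname{span}(\phi_0,\dots,\phi_d)$. Products of slow sequences are slow, because

$$(f,\mathcal Lf)=\frac12\iint\frac{(x^\top y)^2}p\big(f(x)-f(y)\big)^2\,\mu(dx)\mu(dy).$$

Hence the $d+1$ orthonormal coordinate functions span an algebra in $L^2(\nu)$. It follows that $\nu$ consists of exactly $d+1$ atoms. Define $\mathsf L$ to multiply the $j$th coordinate function by $g_j$. The semigroups $\exp(-tn^{1/4}\mathcal L)$ preserve positivity and constants, so their limit $e^{-t\mathsf L}$ does too. Thus $-\mathsf L$ generates a reversible chain.

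Fix $y\in\mathbb R^r$ and $\varepsilon>0$. Apply Lemma B.1 to $\xi=n^{-1/2}\sum_jy_j\phi_j$ and $\tau=\varepsilon n^{-1/4}$. By (B.1) and (B.2), $\sqrt n\,\zeta$ is bounded, and $n^{1/4}w$ and $\pi$ are slow. Test the two equations in (B.1) against $\phi_0,\dots,\phi_d$ and pass to a subsequential limit. On the finite space this gives

$$\chi w^2+\mathsf Lw+\sum_{j=1}^dy_j\phi_j=\zeta,\qquad(\mathsf L+2\chi w)\pi=\varepsilon\pi,$$

where $\pi$ is a probability density. As in Lemma B.1, these equations place $\Lambda_{\nu,\mathsf L}(\sum_{j\le d}y_j\phi_j)$ in $[\zeta-\varepsilon^2/(4\chi),\zeta]$. Comparing with (B.2) and letting $\varepsilon\to0$,

$$\sqrt n\,\Lambda\Big(n^{-1/2}\sum_{j=1}^ry_j\phi_j\Big)\longrightarrow\Lambda_{\nu,\mathsf L}\Big(\sum_{j=1}^dy_j\phi_j\Big).$$

These functions of $y$ are uniformly Lipschitz, so we may substitute $y=Z$. Theorem 3.1 now proves (iii). ∎

To justify Remark 3.1, note that the $A_{\phi_j}$ are eigenmatrices of $\Gamma_n$. By (A.2), $\mathbb E_xf^3=p^{-1}\operatorname{tr}A_f^3+o(1)$ for bounded $f\in\operatorname{span}(\phi_0,\dots,\phi_d)$. By polarization, these cubic moments determine the multiplication table of the limiting algebra, and hence $\nu$.

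**Proof of Theorem 3.4.** Theorem 3.2 gives (a)⇒(b), and (b)⇒(c) is trivial.

Suppose (a) fails. Some subsequence then has a limit of type (ii), of type (iii), or of type (i) with $g_1<\infty$. Each of these laws is nondegenerate. For (iii), this holds because $\Lambda_{\nu,\mathsf L}$ is continuous, vanishes at $0$, and is positive at every other centered vector.

If (c) held, convergence of types would make this limit an increasing affine image of $\mathrm{TW}_1$. But $\mathrm{TW}_1$ is unbounded below, and $\mathbb Ee^{t\,\mathrm{TW}_1}<\infty$ for all $t>0$. The first property fails in (ii) and (iii). The second fails in (i) when $g_1<\infty$. ∎

## G. Technical lemmas

**Lemma G.1.** *Let $h_t(x)$ be predictable, with values in $\mathbb R$, in $L^{k_0}(\mu)$, or in the operators on a fixed space of dimension at most $p^2$ with the operator norm. Write $|h_t|$ for its norm. Suppose $\||h_t|\|_2\le\alpha_t$ and $\||h_t|\|_k\le C_k\alpha_t'$ for all $k$. Suppose also that $\alpha_t,\alpha'_t$ are deterministic and vary by bounded factors when $\tau_t$ varies by a factor of two. Then, simultaneously for all $t$,*

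$$\Big|\int_0^t\!\!\int h\,d\widetilde{\mathcal N}\Big|\prec\sup_{s\le t}\big(\alpha_s\sqrt{n\tau_s}+\alpha_s'\big).$$

*Proof.* We use the Rosenthal inequality in 2-smooth Banach spaces (Pinelis, 1994; for Poisson integrals, Zhu, Brzeźniak and Liu, 2019). For $k\ge2$, it bounds the $k$th moment of the running supremum by a constant times

$$\mathbb E\Big(n\int_0^t\mathbb E_x|h_s|^2\,ds\Big)^{k/2}+n\,\mathbb E\int_0^t\mathbb E_x|h_s|^k\,ds .$$

Lebesgue and Schatten spaces of finite exponent at least two are 2-smooth, with constants depending only on the exponent. A Schatten norm of large exponent is within a factor $n^\varepsilon$ of the operator norm. Apply Markov's inequality with large $k$ at $t=1$ and at the $O(\log n)$ times when $\tau_t$ is a power of two. ∎

**Lemma G.2.** *For a symmetric four-tensor $T$ and a symmetric matrix $Q$,*

$$6\|T[Q]\|_F^2\le\big(2\|Q\|_F^2+4\|Q\|^2\big)\|T\|_F^2 .$$

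*Proof.* Let $X$ be symmetric with $\|X\|_F=1$. Then $(T[Q],X)=(T,\operatorname{Sym}(Q\otimes X))$. Counting the 24 permutations of the indices gives

$$6\|\operatorname{Sym}(Q\otimes X)\|_F^2=\|Q\|_F^2+(\operatorname{tr}QX)^2+4\operatorname{tr}Q^2X^2\le2\|Q\|_F^2+4\|Q\|^2 .$$

Apply the Cauchy–Schwarz inequality and maximize over $X$. ∎

**Lemma G.3** (Bourgade and Huang, 2026, Theorem 1.12, in the form given by Ma, Fan and Misiakiewicz, 2026, Theorem 2.5). *Let $(\widehat\lambda_i)$ be finite random real configurations indexed by $n$. Let $s(\omega)=\sum_i(\widehat\lambda_i-\omega)^{-1}+d_n$, with $d_n$ real and deterministic. Suppose that for every $k$ and every compact subset of $\mathbb C\setminus\mathbb R$, the left side of (E.5) with $h=1$ is at most*

$$o(1)\Big(1+\mathbb E\max_j|s(\omega_j)|^{k+1}\Big),$$

*uniformly over $\omega_1,\dots,\omega_k$ in that set. Then $\sum_i\delta_{\widehat\lambda_i}$ converges in law to the Airy$_1$ process in the vague topology.*
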